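\documentclass[twoside,onecolumn,10pt]{article}
\usepackage{latexsym,amssymb,amsmath,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{{\mathbb C}}
\newcommand{\A}{{\mathscr A}}
\newcommand{\B}{{\mathscr B}}
\newcommand{\HH}{{\cal H}}
\newcommand{\ii}{{\rm i}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\pf}{\noindent{\bf Proof.} \ }
\newcommand{\epf}{\qquad$\Box$\medskip}

\begin{document}

\begin{center}
{\LARGE Which systems of strict linear matrix inequalities\\[2mm] can be solved in closed form}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
This paper classifies the finite systems of strict linear matrix inequalities built from the terms
$$
\pm AXA^*, \qquad AXB+(AXB)^*,
$$
where each term has its own arbitrary complex coefficients. A directed graph, read off from the positions of the unknowns, determines exactly when (a) solvability is decided by the ranks and inertias of a fixed list of expressions in the data and their generalized inverses; (b) it is so decided when stable subspaces of pencils and one-parameter inertia tests are also admitted; (c) every solvable instance with Hilbert space operators as data has a solution polynomial in the data. Every system that fails (c) is as hard as general strict semidefinite feasibility.

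\section{Introduction}

The following notation is used in all sections.
\begin{enumerate}
\item[] $A^*$ and $A^\dag$ are the conjugate transpose and the Moore--Penrose inverse of $A$, and $F_A=I-A^\dag A$;
\item[] $i_+(A)$ and $i_-(A)$ count the positive and the negative eigenvalues of a Hermitian $A$;
\item[] $A\succcurlyeq B$ ($A\succ B$) says that $A-B$ is positive semi-definite (and invertible);
\item[] the \emph{stable subspace} ${\cal S}(P,Q)$ is the set of initial values $u_0$ of the square-summable sequences with $Pu_{k+1}=Qu_k$ for all $k\geqslant0$.
\end{enumerate}

Tian \cite{T1} solved the linear matrix inequalities (LMIs) $AXB\succ C$, $AXA^*\succ B$ and $AX+(AX)^*\succ B$, and their non-strict forms, by ranks, inertias and generalized inverses. He proposed to treat LMIs with more terms and simultaneous LMIs in the same way, and to pass from matrices to operators. Control theory relies on results of the same kind: the projection lemma \cite{GA,IS}, the Kalman--Yakubovich--Popov (KYP) lemma \cite{Ra}, and the solution of the KYP inequality by Riccati equations \cite{Wi}. Each removes an unknown by a formula that does not depend on the sizes of the matrices.

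\medskip
\noindent{\bf Problem.} \ Find all systems of LMIs that can be solved by such formulas.
\medskip

We consider finite systems
\begin{equation}\label{sys}
\phi_i(X_1,X_2,\dots)\succ C_i,\qquad i=1,2,\dots,
\end{equation}
where each unknown is either Hermitian or \emph{general} (rectangular and unrestricted). Each $\phi_i$ is a sum of terms $\pm AXA^*$ in Hermitian unknowns and $AXB+(AXB)^*$ in general unknowns. For Hermitian $X$,
\begin{equation}\label{pol}
AXB+(AXB)^*=(A+\tfrac12B^*)X(A+\tfrac12B^*)^*-(A-\tfrac12B^*)X(A-\tfrac12B^*)^*,
\end{equation}
so this expression counts as two terms. The \emph{pattern} $\Gamma$ of (\ref{sys}) records the kind of each unknown, and the inequality, unknown and sign of each term. An \emph{instance} is an arbitrary choice of dimensions, of Hermitian constants $C_i$, and of coefficients for each term. Its \emph{size} is its largest dimension.

A \emph{formula} is a finite list of matrix expressions, the same for all instances. It starts from the data and from zero and identity matrices of their dimensions. Each further member comes from earlier ones by a sum, a product, a fixed scalar multiple, a conjugate transpose, a block matrix or a Moore--Penrose inverse. We distinguish three kinds of closed form.
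\begin{enumerate}
\item[(I)] $\Gamma$ has an \emph{inertia criterion} if, for some formula, solvability is a function of the dimensions and ranks of its members and the inertias of their Hermitian parts.
\item[(II)] $\Gamma$ has a \emph{spectral criterion} if the same holds with two additions. The formula may form orthogonal projectors onto stable subspaces, as is needed for Riccati equations. The decision may use the numbers $\min_{0\leqslant s\leqslant1}i_\pm(M+sN)$ for Hermitian parts $M,N$ of members, as is needed for frequency-domain tests.
\item[(III)] $\Gamma$ is \emph{polynomially solvable} if every instance whose entries are bounded operators on a Hilbert space, and which has a solution in bounded operators, has a solution whose entries are noncommutative polynomials in the given entries and their adjoints.
\end{enumerate}
Property (III) also has a meaning for matrices. Fix $\varepsilon>0$, and take the direct sum of all instances with $n\times n$ contractions as data, for all $n$, that have a contractive solution with $\phi_i\succcurlyeq C_i+\varepsilon I$. Then (III) gives one tuple of polynomials that solves them all.

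The \emph{diagram} $\Delta$ of $\Gamma$ is a directed graph in which the arrows leaving each vertex are grouped into \emph{bundles}. It is built in four steps.
\begin{enumerate}
\item[1.] Take a vertex for each inequality. Discard the Hermitian unknowns whose terms all have the same sign.
\item[2.] For each other Hermitian unknown add a vertex with two bundles. One has an arrow to the inequality of each plus term, and the other has an arrow to the inequality of each minus term.
\item[3.] For each general unknown that occurs add a vertex with two bundles. One has an arrow to the inequality of each term, and the other has two arrows to two new vertices.
\item[4.] While some bundle is a single arrow between different vertices, delete it and identify its ends.
\end{enumerate}
A \emph{sink} is a vertex with no bundle. A \emph{cross} is a vertex with exactly two bundles, each of two arrows. We call $\Delta$ \emph{ordered} if every vertex with more than one bundle is a cross, and the arrows leaving the crosses end at pairwise different sinks. An arrow from a vertex to itself counts as a directed cycle.

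\begin{theorem}\label{main}
Let $\Gamma$ be the pattern of a strict system {\rm(\ref{sys})}, and let $\Delta$ be its diagram.
\begin{enumerate}
\item[{\rm(a)}] $\Gamma$ has an inertia criterion if and only if $\Delta$ is ordered and has no cross and no directed cycle.
\item[{\rm(b)}] $\Gamma$ has a spectral criterion if and only if $\Delta$ is ordered and no two directed cycles share a vertex.
\item[{\rm(c)}] $\Gamma$ is polynomially solvable if and only if $\Delta$ is ordered.
\item[{\rm(d)}] If $\Delta$ is not ordered, then deciding whether an LMI $\sum_jx_jM_j\succ C$ with data over ${\mathbb Q}(\ii)$ has a real solution reduces in polynomial time to deciding instances of $\Gamma$.
\end{enumerate}
\end{theorem}

The table gives the exact range of each property for five families.
\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
system & (I) & (II) & (III)\\ \hline
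$\sum_{j\leqslant k}[A_jX_jB_j+(A_jX_jB_j)^*]\succ C$, \ $X_j$ general & $k\leqslant1$ & $k\leqslant2$ & $k\leqslant2$\\
$A_jXB_j+(A_jXB_j)^*\succ C_j$ $(j\leqslant k)$, \ $X$ general & $k\leqslant1$ & $k\leqslant2$ & $k\leqslant2$\\
$A_jXA_j^*\succ C_j$ $(j\leqslant2)$, \ $B_lXB_l^*\prec D_l$ $(l\leqslant k)$ & $k\leqslant1$ & $k\leqslant2$ & $k\leqslant2$\\
$\sum_{j\leqslant k}(A_jX_jA_j^*-B_jX_jB_j^*)\succ C$ & $k=0$ & $k\leqslant1$ & $k\leqslant1$\\
$AXA^*-\sum_{j\leqslant k}B_jXB_j^*\succ C$ & $k=0$ & $k\leqslant1$ & all $k$
\end{tabular}
\end{center}

The earlier results known to us concern single patterns. Two general unknowns were treated under range inclusions in \cite[Lemma 3.2]{T2}. Obstructions to dimension-free elimination were found in \cite{HM,DNT}, and \cite{DNT} also eliminates linear unknowns by infinitely many inequalities. The algebraic degree that we use as an obstruction was studied for generic semidefinite programs in \cite{NRS}. The closest work is that of Kavruk \cite{Ka} on the interpolation problem $C_j\prec X\prec D_l$. He proved that with two bounds on each side a solution can always be moved into the $C^*$-algebra of the data. With two and three bounds, at all matrix levels, this characterizes the weak expectation property. His results are the model for (c). The case of two bounds on each side also underlies \cite{WPF}. Graphs with bundles are the separated graphs of \cite{AG}.

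Section 2 collects known facts, and Section 3 reduces a pattern to its diagram. Section 4 solves the ordered systems, and Section 5 treats the others. Section 6 proves that the criteria do not exist in the remaining cases.

\section{Preliminaries}

The first lemma combines Finsler's lemma with the inertia expansion in \cite[Lemma 2.9]{T1}.

\begin{lemma}\label{fin}
For a Hermitian matrix $G$ of order $m$, each of the following says that $G$ is negative definite on $\ker M$:
$$
G\prec\lambda M^*M\ \mbox{for large }\lambda;\qquad F_MGF_M\prec M^\dag M;\qquad
i_-\begin{bmatrix}G&M^*\\ M&0\end{bmatrix}=m .
$$
\end{lemma}

An instance \emph{over} a unital $C^*$-algebra $\A$ has data and unknowns with entries in $\A$. The matrix case is $\A=\C$. Strict inequalities are open conditions, so (III) is equivalent to the following: for unital inclusions $\A\subseteq\B$, an instance over $\A$ that is solvable over $\B$ is solvable over $\A$.

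We let each inequality carry a \emph{side condition} $M_iu=0$. This means that $\lambda M_i^*M_i$ is added to $\phi_i$, with $\lambda$ an unknown real number. Side conditions do not affect (I)--(III). For matrices they are removed by Lemma \ref{fin} without changing the pattern, and in (III) one fixes a $\lambda$ that works over $\B$.

Let $\A$ be represented on a Hilbert space $\HH$. For tuples $a\in\HH^p$ and $b\in\HH^q$, let $[a,b]$ be the family of numbers $\langle xa_k,b_l\rangle$, where $x\in\A$. Write $a\perp b$ if $[a,b]=0$. Operators in the commutant $\A'$ act on tuples entry by entry. The next lemma is the usual theorem of the alternative. It follows by separating an affine set from the open positive cone and applying the GNS construction.

\begin{lemma}\label{alt}
An instance over $\A$, with inequalities of orders $m_i$, is unsolvable if and only if it has a \emph{witness}. This is a representation $\HH$ and tuples $\xi_i\in\HH^{m_i}$, not all zero, such that $M_i\xi_i=0$, $\sum_i\langle C_i\xi_i,\xi_i\rangle\geqslant0$, and
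$$
\sum_t\pm[A_t^*\xi_{i(t)},A_t^*\xi_{i(t)}]=0,\qquad\mbox{respectively}\qquad\sum_t[B_t\xi_{i(t)},A_t^*\xi_{i(t)}]=0,
$$
for each Hermitian, respectively general, unknown. Here $t$ runs over the terms of the unknown, and $i(t)$ is the inequality of $t$. For $\A=\C$ one can take $\dim\HH<\infty$.
\end{lemma}

\begin{lemma}\label{com}
\begin{enumerate}
\item[{\rm(a)}] If $a\perp b$, some orthogonal projector $P\in\A'$ has $Pa=a$ and $Pb=0$.
\item[{\rm(b)}] If $[a,a]=[b,b]$, then after enlarging $\HH$ to $\HH\oplus\HH$ some unitary $U\in\A'$ has $a=Ub$.
\item[{\rm(c)}] {\rm\cite{Ha,BO}} The irreducible representations of a unital $C^*$-algebra generated by two orthogonal projectors have dimension at most two. In particular, the algebra is nuclear.
\end{enumerate}
\end{lemma}

\pf In (a), project onto the closed span of the vectors $xa_k$. In (b), the map $xb_k\mapsto xa_k$ defines a partial isometry $V\in\A'$, and we take $U=\left[\begin{smallmatrix}V&I-VV^*\\ I-V^*V&V^*\end{smallmatrix}\right]$. \epf

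The following is checked block by block on the Kronecker canonical form \cite{Ga}.

\begin{lemma}\label{kro}
Let $P,Q$ have $N$ columns, and let $p(z)$ be a nonzero minor of $Q-zP$ of the largest possible order. Then ${\cal S}(P,Q)$ is the sum, over $z=0$ and the roots $z$ of $p$ with $|z|<1$, of the spaces
$$
\{\,v_1\mid(Q-zP)v_j=Pv_{j+1}\ (1\leqslant j\leqslant N)\ \mbox{for some }v_2,\dots,v_N,\ \mbox{with }v_{N+1}=0\,\}.
$$
\end{lemma}

\begin{lemma}\label{hei}
Let $K\subseteq\C$ be a field closed under conjugation, and let $\tau$ be a real variable.
\begin{enumerate}
\item[{\rm(a)}] {\rm\cite{BGK}} The McMillan degree of a matrix over $K(\tau)$ bounds the degree of each minor. It is subadditive under sums, products and block formation. It does not increase under submatrices, inverses and conjugate transposes.
\item[{\rm(b)}] {\rm\cite{La}} For $f$ in a finite extension $L$ of $K(\tau)$, let the height $h(f)$ be the degree over $K$ of its divisor of poles, divided by $[L:K(\tau)]$. It does not depend on $L$. A quotient of polynomials over $K$ of degree at most $e$ in $f_1,\dots,f_r$ has height at most $e\sum h(f_j)$. A root of a nonzero polynomial has height at most the sum of the heights of the coefficients.
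\end{enumerate}
\end{lemma}

\section{Reduction of a system to its diagram}

Write $\Gamma'\leqslant\Gamma$ if a formula without Moore--Penrose inverses turns each instance of $\Gamma'$, over any $\A$, into an instance of $\Gamma$ that is solvable exactly when the first one is. Side conditions are allowed in both. Then each of (I)--(III) passes from $\Gamma$ to $\Gamma'$. Two patterns are \emph{equivalent} if each is $\leqslant$ the other. Our first tool adapts the covering technique for representations of quivers.

\begin{lemma}\label{cov}
Let all unknowns of $\Gamma'$ and $\Gamma$ be Hermitian. Suppose that a map from $\Gamma'$ to $\Gamma$ sends inequalities, unknowns and terms to objects of the same kind, preserves incidences and signs, and is injective on the terms of each inequality and on the terms of each unknown. Then $\Gamma'\leqslant\Gamma$.
\end{lemma}

\pf Index the blocks of each inequality and unknown of $\Gamma$ by its preimages. Take constants and side conditions block diagonal. The coefficient $A_t$ has the block $A_{t'}$ in position $(i',v')$ for each preimage $t'$ of $t$, where $i'$ and $v'$ are the inequality and unknown of $t'$. Its other blocks are zero. Unused inequalities become $0\succ-I$.

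Each block row of $A_t$ has at most one nonzero block, so the diagonal blocks of a new solution solve the old system. Each block column has at most one nonzero block, so an old solution gives a block diagonal new one. \epf

In particular, we may delete terms. Next, for Hermitian $G$ with $\lambda AA^*\succ G$, define
\begin{equation}\label{Phi}
\Phi_\lambda(G)=\lambda^2A^*(\lambda AA^*-G)^{-1}A-\lambda I,\quad\mbox{so that}\quad
y^*\Phi_\lambda(G)y=\max_u\{u^*Gu-\lambda\|A^*u-y\|^2\}.
\end{equation}
Vectors are taken in a faithful representation of $\A$.

\begin{lemma}\label{phi}
The map $\Phi_\lambda$ is increasing, $\Phi_\lambda(G)\succcurlyeq-\lambda I$, and $A\Phi_\lambda(G)A^*\succcurlyeq G$. If $AYA^*\succ G$, then $\lambda AA^*\succ G$ and $\Phi_\lambda(G)\prec Y$ for all large $\lambda$.
\end{lemma}

\pf The first claims are read off from (\ref{Phi}). With $e=y-A^*u$,
$$
y^*Yy-u^*Gu+\lambda\|e\|^2=u^*(AYA^*-G)u+2\,{\rm Re}\,e^*YA^*u+e^*(Y+\lambda I)e .
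$$
This form is strictly positive for large $\lambda$, which gives the last claim. \epf

\begin{lemma}\label{sub}
Let the system $AYA^*\succ G$, \ $G_i+\sum_{t\in T_i}A_tYA_t^*\prec0$ $(i=1,2,\dots)$ have some $T_i$ nonempty. It has a Hermitian solution $Y$ if and only if, for some $\lambda$, all the forms
\begin{equation}\label{subf}
x^*G_ix+\sum_{t\in T_i}\left(u_t^*Gu_t-\lambda\|A^*u_t-A_t^*x\|^2\right)
\end{equation}
in $(x,(u_t))$ are strictly negative.
\end{lemma}

\pf By Schur complements, the condition says that $\lambda AA^*\succ G$ and $G_i+\sum A_t\Phi_\lambda(G)A_t^*\prec0$. It is necessary by Lemma \ref{phi}. If it holds, it still holds for $G+\varepsilon I$ with small $\varepsilon>0$, and $Y=\Phi_\lambda(G+\varepsilon I)$ is a solution. \epf

Here $G$ and $G_i$ may contain other unknowns. The lemma then replaces each term $A_tYA_t^*$ by a copy of the terms of $G$, under the side condition $A^*u_t=A_t^*x$.

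We identify any graph with bundles with the following pattern. It has a Hermitian unknown $X_b$ for each bundle $b$, and for each vertex $w$ the inequality
\begin{equation}\label{nf}
\sum_{b\ {\rm at}\ w}A_bX_bA_b^*-\sum_{e\ {\rm ending\ at}\ w}A_eX_{b(e)}A_e^*\succ C_w,
\end{equation}
where $b(e)$ is the bundle of the arrow $e$. If $w$ has just one bundle $b$, we write $A_w,X_w$ for $A_b,X_b$.

\begin{theorem}\label{red}
Every pattern is equivalent to its diagram.
\end{theorem}

\pf Up to sign changes $X\to-X$, the diagram arises by four operations. We show that each is an equivalence in any pattern.

(1) \emph{Deleting an unknown with plus terms only.} Since $X\preccurlyeq\lambda I$ for large $\lambda$, its terms amount to the side conditions $A_t^*u=0$. For the converse take zero coefficients.

(2) \emph{Replacing a general unknown $X$ by a Hermitian $Y$ with minus terms in the same places, and with one plus term in each of two new inequalities.} Take $Y=\left[\begin{smallmatrix}Y_1&-X\\ -X^*&Y_2\end{smallmatrix}\right]$ and the inequalities $Y_1\succ0$, $Y_2\succ0$. Then
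$$
-[A,\,B^*]\,Y\,[A,\,B^*]^*=AXB+(AXB)^*-AY_1A^*-B^*Y_2B,
$$
and $Y_1,Y_2$ may be arbitrarily small. Conversely, $PYP^*\succ D_1$ and $QYQ^*\succ D_2$ hold if and only if
$$
\begin{bmatrix}P\\ Q\end{bmatrix}Y\begin{bmatrix}P\\ Q\end{bmatrix}^*\succ\begin{bmatrix}D_1&X\\ X^*&D_2\end{bmatrix}
$$
for some general $X$, for instance $X=PYQ^*$. Eliminating $Y$ by Lemma \ref{sub} gives the original pattern.

(3) \emph{Using $X'$ in the plus terms and $X''$ in the minus terms of $X$, and adding an inequality with a plus term in $X''$ and a minus term in $X'$.} In one direction take $X''-X'\succ0$. In the other, eliminate $X''$ by Lemma \ref{sub}.

(4) \emph{Merging two inequalities joined by an unknown with just one plus and one minus term.} One direction is Lemma \ref{sub}. For the other, $\phi_1+\phi_2\succ C$ holds if and only if $\phi_1+Y\succ C$ and $\phi_2-Y\succ0$ for some $Y$. \epf

A \emph{$k$-fork} is a bundle of $k$ arrows to $k$ sinks that receive no other arrows. By (2), a $2$-fork is equivalent to a term in a general unknown that occurs nowhere else. A \emph{loop} is a bundle that consists of one arrow from a vertex to itself. By (\ref{pol}), a loop supplies any expression $PYQ+(PYQ)^*$. Taking $P=[A,\,0]$ and $Q^*=[0,\,B^*]$ shows that
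\begin{equation}\label{lf}
\mbox{replacing a loop of $\Delta$ by a $2$-fork gives a pattern $\leqslant\Delta$.}
\end{equation}

\section{Solutions of the ordered systems}

\begin{theorem}\label{finite}
Let $\Delta$ be ordered, with no cross and no directed cycle, and let $\A=\C$. For a vertex $w$, take a vector $u_\pi$ for each directed path $\pi$ ending at $w$, including the trivial one, and let $o(\pi)$ be the origin of $\pi$. Put $\widehat C_w=\diag(C_{o(\pi)})$, and let $M_wu=0$ denote the equations
$$
A_{o(e\pi)}^*u_{e\pi}=A_e^*u_\pi\qquad\mbox{for all $\pi$ and all arrows $e$ ending at $o(\pi)$.}
$$
Then {\rm(\ref{nf})} is solvable if and only if $i_-\left[\begin{smallmatrix}\widehat C_w&M_w^*\\ M_w&0\end{smallmatrix}\right]$ equals the order of $\widehat C_w$ for every sink $w$.
\end{theorem}

\pf List the vertices so that all arrows point forward, and eliminate the $X_w$ in this order by Lemma \ref{sub}. By induction and (\ref{subf}), once all arrows into $w$ are gone, its inequality has the constant $\widehat C_w$ and the side condition $M_wu=0$. At the end only the sinks remain, and Lemma \ref{fin} applies. \epf

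Part (a) below is a projection lemma for two unknowns, with no assumption on the coefficients. It is similar in form to the finite-frequency KYP lemma of \cite{IH}. Part (b) is the KYP lemma with the proof of \cite{Ra}.

\begin{theorem}\label{two}
Let $\A=\C$, and let $C$ be Hermitian of order $m$.
\begin{enumerate}
\item[{\rm(a)}] There exist general $X_1,X_2$ with
\begin{equation}\label{2t}
A_1X_1B_1+(A_1X_1B_1)^*+A_2X_2B_2+(A_2X_2B_2)^*\succ C
\end{equation}
if and only if, for all $0\leqslant s\leqslant1$,
$$
i_-\begin{bmatrix}\diag(C,C)&M(s)^*\\ M(s)&0\end{bmatrix}=2m,\qquad
M(s)=\begin{bmatrix}A_1^*&0\\ 0&B_1\\ (1-s)A_2^*&sA_2^*\\ sB_2&(s-1)B_2\end{bmatrix}.
$$
\item[{\rm(b)}] There exists a Hermitian $Y$ with
\begin{equation}\label{kyp}
AYA^*-BYB^*\succ C
\end{equation}
if and only if $C$ is negative definite on $\ker(A^*-zB^*)$ for all $|z|=1$.
\end{enumerate}
\end{theorem}

\pf (a) By Lemmas \ref{alt} and \ref{com}(a), (\ref{2t}) is unsolvable if and only if there are $\xi\neq0$ and orthogonal projectors $P_1,P_2$ with
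\begin{equation}\label{PP}
\langle C\xi,\xi\rangle\geqslant0,\qquad P_jA_j^*\xi=0,\qquad P_jB_j\xi=B_j\xi\qquad(j=1,2).
\end{equation}
Split $\HH$ into subspaces irreducible under $P_1,P_2$. Some nonzero component of $\xi$ still satisfies (\ref{PP}). If its subspace is a line, add a second line on which each $P_j$ takes the other value. By Lemma \ref{com}(c), we may thus assume that $\HH$ has an orthonormal basis $e_1,e_2$, and that the ranges of $P_1$ and $P_2$ are spanned by $e_1$ and $(1-s)e_1+se_2$. For $\xi=xe_1+ye_2$, (\ref{PP}) says that $x^*Cx+y^*Cy\geqslant0$ and $(x,y)\in\ker M(s)$. Now apply Lemma \ref{fin}.

(b) By Lemma \ref{com}(b), the relation for a witness is $A^*\xi=UB^*\xi$ with $U$ unitary. Diagonalize $U$ and pass to a component. \epf

The substitutions $z=\pm(1+\ii\sigma)/(1-\ii\sigma)$, $\sigma=2s-1$, and Lemma \ref{fin} turn (b) into two tests of the kind allowed in (II).

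We next need the extremal solution of (\ref{kyp}), as in \cite{Wi}, but for arbitrary $A$ and $B$. A \emph{trajectory from $y$} is a square-summable sequence with $A^*u_0=y$ and $A^*u_{k+1}=B^*u_k$. Let ${\cal Y}=A^*{\cal S}(A^*,B^*)$ be the set of $y$ that have one.

\begin{lemma}\label{ric}
Let $\A=\C$, and let {\rm(\ref{kyp})} be solvable.
\begin{enumerate}
\item[{\rm(a)}] There is a Hermitian $Y_0$ such that, for $y\in{\cal Y}$, the maximum of $\sum u_k^*Cu_k$ over the trajectories from $y$ is $y^*Y_0y$. Both $Y_0$ and the projector onto ${\cal Y}$ are given by a formula with stable subspaces.
\item[{\rm(b)}] Some solution $Y$ of {\rm(\ref{kyp})} satisfies $G_i+\sum_{t\in T_i}A_tYA_t^*\prec0$ for all $i$ if and only if each $G_i+\sum_{t\in T_i}A_tY_0A_t^*$ is negative definite on $\{x\mid A_t^*x\in{\cal Y}\mbox{ for all }t\in T_i\}$.
\end{enumerate}
\end{lemma}

\pf (a) For a solution $Y$ put $D=AYA^*-BYB^*-C\succ0$. Along a trajectory from $y$,
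\begin{equation}\label{tel}
\sum u_k^*Cu_k=y^*Yy-\sum u_k^*Du_k .
\end{equation}
So the maximum is attained at the point $\hat u$ of least $D$-norm in a closed affine subspace of $\ell^2$. This point is linear in $y$. Hence the maximum is a Hermitian form $y^*Y_0y$, and we take $Y_0=0$ on ${\cal Y}^\perp$.

Let $\Pi$ project onto ${\cal S}(A^*,B^*)$, and consider the square-summable solutions of
\begin{equation}\label{ham}
\Pi u_k=u_k,\qquad A^*u_{k+1}=B^*u_k,\qquad\Pi(Cu_k-A\mu_k+B\mu_{k+1})=0 .
\end{equation}
Prefixing a vector to a maximizing trajectory shows that $D_0=\Pi(AY_0A^*-BY_0B^*-C)\Pi\succcurlyeq0$. Also $\sum\hat u_k^*D_0\hat u_k=0$ by telescoping. Thus $D_0\hat u_k=0$, so $\hat u_k$ and $\hat\mu_k=Y_0A^*\hat u_k$ solve (\ref{ham}). For any solution $(u,\mu)$ of (\ref{ham}) with $A^*u_0=y$, telescoping gives
$$
y^*\mu_0=\sum\hat u_k^*Cu_k=\overline{\sum u_k^*C\hat u_k}=\overline{y^*\hat\mu_0}=y^*Y_0y .
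$$
The initial values $(u_0,\mu_0)$ form a stable subspace. Let $\left[\begin{smallmatrix}U\\ W\end{smallmatrix}\right]$ be its projector, and put $V=A^*U$. Then $VV^\dag$ projects onto ${\cal Y}$, and $Y_0=VV^\dag WV^\dag$.

(b) By (\ref{tel}), $y^*Y_0y\leqslant y^*Yy$ on ${\cal Y}$, so the condition is necessary. Suppose that it holds and that the joint system has a witness. Write its tuples as matrices $R,R_i$, and let $N$ be the row of blocks $A_t^*R_i$, $t\in T_i$. Then
$$
A^*RR^*A=B^*RR^*B+NN^*,\qquad\gamma:=\tr(R^*CR)+\sum\tr(R_i^*G_iR_i)\geqslant0 .
$$
Some $R_i$ is nonzero, because (\ref{kyp}) has no witness. The first equality gives $B^*R=A^*RT$ and $N=A^*RS$ with $TT^*+SS^*\preccurlyeq I$. Hence $\sum_kT^kSS^*(T^*)^k\preccurlyeq I$, and the columns of $U_k=RT^kS$ are trajectories from the columns of $N$. The matrix $Z=RR^*-\sum U_kU_k^*\succcurlyeq0$ satisfies $A^*ZA=B^*ZB$, so $\tr(CZ)=-\tr(DZ)\leqslant0$. Therefore
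$$
\gamma\leqslant\sum_k\tr(U_k^*CU_k)+\sum_i\tr(R_i^*G_iR_i)\leqslant\sum_i\tr\Big[R_i^*\Big(G_i+\sum_{t\in T_i}A_tY_0A_t^*\Big)R_i\Big]<0,
$$
since the columns of $N$ lie in ${\cal Y}$. This is a contradiction. \epf

\begin{theorem}\label{tame}
If $\Delta$ is ordered and no two directed cycles share a vertex, then $\Delta$ has a spectral criterion.
\end{theorem}

\pf An arrow into a vertex with exactly one bundle comes from a vertex of the same kind. While such vertices exist, choose a strongly connected component of them that no arrow enters from outside. It is a single vertex or a cycle. By Lemma \ref{cov}, a cycle may be replaced by one vertex with one bundle, made of an arrow to itself and all the arrows that left the cycle.

The inequality at this vertex is (\ref{kyp}), possibly with $B=0$. Test it by Theorem \ref{two}(b), remove its unknown by Lemma \ref{ric}, and remove side conditions by Lemma \ref{fin}. The remaining pattern is $\Delta$ without the component.

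After a number of steps that depends only on $\Delta$, there remain isolated sinks and disjoint crosses with two $2$-forks each. The former contain no unknown. The latter are equivalent to (\ref{2t}), and Theorem \ref{two}(a) applies. \epf

\begin{theorem}\label{poly}
Every ordered $\Delta$ is polynomially solvable.
\end{theorem}

\pf Let the data lie over $\A$, and let $\widetilde X$ be a solution over $\B\supseteq\A$. Let $V$ be the set of vertices with exactly one bundle. For $w\in V$ put
$$
G_w(X)=C_w+\varepsilon I+\sum_{e\ {\rm ending\ at}\ w}A_eX_{b(e)}A_e^*.
$$
This is an increasing affine function of $(X_v)_{v\in V}$. Choose $\varepsilon>0$ with $A_w\widetilde X_wA_w^*\succ G_w(\widetilde X)$. By Lemma \ref{phi} with $A=A_w$, choose $\lambda$ with $\Phi_\lambda(G_w(\widetilde X))\preccurlyeq\widetilde X_w$ for all $w\in V$. Define
$$
X_w^{(0)}=-\lambda I,\qquad X_w^{(k+1)}=\Phi_\lambda(G_w(X^{(k)})).
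$$
By induction these are defined, lie over $\A$, and satisfy $-\lambda I\preccurlyeq X_w^{(k)}\preccurlyeq\widetilde X_w$ and $A_wX_w^{(k+1)}A_w^*\succcurlyeq G_w(X^{(k)})$. Hence the mean $X$ of $X^{(1)},\dots,X^{(N)}$ satisfies $A_wX_wA_w^*\succcurlyeq G_w(X)-O(1/N)I$. For large $N$ it solves the inequalities at $V$.

Elsewhere the $X_w$ occur only in minus terms, and $X_w\preccurlyeq\widetilde X_w$. So the rest of the system stays solvable over $\B$ when we fix them. As in the last proof, it remains to treat (\ref{2t}), and here we use nuclearity as in \cite{Ka}.

Suppose that (\ref{2t}) is unsolvable over $\A$. Then (\ref{PP}) holds with $\xi\neq0$ and $P_1,P_2\in\A'$. These projectors generate a nuclear unital algebra ${\cal N}$. So $\HH$ is a representation of $\A\otimes_{\min}{\cal N}$, a subalgebra of $\B\otimes_{\min}{\cal N}$. It is therefore contained in the restriction of a representation of the larger algebra. There $P_1,P_2$ commute with $\B$ and (\ref{PP}) still holds. Thus $\xi$ is a witness over $\B$, a contradiction. \epf

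\section{Universality of the systems that are not ordered}

Let $L_k$ be a single vertex with $k$ loops. Let $W_0$ be a vertex with two $2$-forks, $W_1$ a vertex with a $2$-fork and a $3$-fork, and $W_2$ a vertex with three $2$-forks. Let $W_3$ be two copies of $W_0$ with one sink in common.

By Lemma \ref{alt}, the parts of a pattern impose the following relations on the tuple $\xi$ of an inequality. Here $a,b,\dots$ are linear images $A^*\xi,B^*\xi,\dots$ of our choice.
\begin{enumerate}
\item[] A loop imposes $[a,a]=[b,b]$. Applied to $(a,b)$ and $(a,-b)$, it imposes $a\perp b$.
\item[] A $k$-fork can impose that $a_1,\dots,a_k$ are mutually orthogonal. Let its $j$th sink see the $j$th diagonal block of the unknown. The tuple $d_j$ of that sink then satisfies only $[d_j,d_j]=[a_j,a_j]$.
\item[] A general unknown with a second term in an inequality of its own can impose $[a,b]=[d,d]$, where $d$ is the tuple of that inequality.
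\end{enumerate}
The reductions below start from one inequality with constant $C$. We append auxiliary tuples to $\xi$, use the constant $\diag(C,0)$, and impose linear relations as side conditions. All other inequalities get the constant $0$. By Lemma \ref{alt}, solvability is preserved if three conditions hold: the new relations imply the old ones; $\xi=0$ forces all auxiliary tuples to vanish; and every $\xi$ satisfying the old relations can be completed after enlarging $\HH$.

\begin{lemma}\label{L2}
Every pattern is $\leqslant L_2$. For data over ${\mathbb Q}(\ii)$ and Hermitian unknowns, the reduction takes polynomial time even when the pattern is part of the input.
\end{lemma}

\pf By Theorem \ref{red} and Lemma \ref{cov}, we may assume that the unknowns are Hermitian and that there is one inequality. Each unknown imposes $\sum_+[a_t,a_t]=\sum_-[a_t,a_t]$, with sums over its plus and its minus terms. Introduce tuples $c_t$ and impose instead
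$$
[c_t,c_t]=[a_t,a_t],\qquad c_t\perp c_{t'}\ \ (t\neq t'),\qquad
\Big[\sum\nolimits_+c_t,\sum\nolimits_+c_t\Big]=\Big[\sum\nolimits_-c_t,\sum\nolimits_-c_t\Big].
$$
The first two conditions are clear. For the third, let $c_t$ be a copy of $a_t$ in a new copy of $\HH$ for each $t$. This gives an instance of $L_k$, with $k$ at most quadratic in the number of terms.

Now join $k$ vertices in a path by one-arrow bundles, and put a loop at each. This graph is equivalent to $L_k$ by operation (4) of Theorem \ref{red}. It is $\leqslant L_2$ by Lemma \ref{cov}: send the path to one loop, and the $k$ loops to the other. All the matrices used have polynomial size and are written down directly. \epf

\begin{lemma}\label{W}
We have $L_1\leqslant W_0$, and $L_2\leqslant W_l$ for $l=1,2,3$.
\end{lemma}

\pf For a relation $[a,a]=[b,b]$, introduce $h_0,h_1,h_2$ with
$$
a=h_0+2\ii h_1-h_2,\qquad b=h_0-2\ii h_1-h_2,
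$$
and put $f=(h_0,h_1)$ and $g=\frac14(h_0+h_1,\,h_1+h_2)$. Suppose that
\begin{equation}\label{fg}
[f,g]=[g,f].
\end{equation}
Then $[h_0,h_1]=[h_1,h_0]$, $[h_1,h_2]=[h_2,h_1]$ and $[h_0,h_2]=[h_1,h_1]$. The first two equalities give $[a,a]=[b,b]$. If $a=b=0$, then $h_1=0$ and $h_0=h_2$, and the third gives $h_0=0$.

Conversely, let $a=Ub$ as in Lemma \ref{com}(b). The function $(1+\ii s)^2/(1-\ii s)^2$ maps $[-1,1]$ onto the unit circle. So $U=(I+\ii S)^2(I-\ii S)^{-2}$ for a self-adjoint contraction $S\in\A'$. Taking $h_l=S^l(I-\ii S)^{-2}b$ gives
\begin{equation}\label{T}
g=Tf,\qquad T=\tfrac14(I+S)\in\A',\qquad0\preccurlyeq T\preccurlyeq\tfrac12I .
\end{equation}
Do this for both loops, with an index $j=1,2$. It remains to find relations that imply (\ref{fg}), force any further tuples to vanish when $f_j=g_j=0$, and can be met under (\ref{T}).

For $W_3$, which is the diagram of two general unknowns of the kind listed above, impose $[g_j,f_j-g_j]=[d_j,d_j]$. The first two requirements are clear. For the third take $d_j=(T_j-T_j^2)^{1/2}f_j$. With a single index $j$ this proves $L_1\leqslant W_0$.

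For $W_1$, write $f_j=c_{j1}+c_{j2}+c_{j3}$. Impose that the three tuples $(c_{1k},c_{2k})$ are mutually orthogonal, and that
\begin{equation}\label{Q}
(f_1,f_2)\perp(c_{11}-g_1,\,c_{22}-g_2).
\end{equation}
Then $[f_j,g_j]=[c_{jj},c_{jj}]=[g_j,f_j]$, and $f_j=0$ forces all $c_{jk}=0$. Under (\ref{T}), put $T_3=I-T_1-T_2$ and embed $\HH$ in $\HH^3$ by $h\mapsto(T_k^{1/2}h)_k$. The coordinate projectors $P_k$ commute with $\A$ and compress to $T_k$ on $\HH$. Hence $c_{jk}=P_kf_j$ meets all the relations.

For $W_2$, keep only $c_{11}$ and $c_{22}$, and impose (\ref{Q}) and $c_{jj}\perp f_j-c_{jj}$ for $j=1,2$. The same verification applies. \epf

\begin{theorem}\label{uni}
If $\Delta$ is not ordered, then every pattern is $\leqslant\Delta$, the conclusion of Theorem {\rm\ref{main}(d)} holds, and $\Delta$ is not polynomially solvable.
\end{theorem}

\pf For the first claim it suffices to find $W_l\leqslant\Delta$ with $l\geqslant1$. Every one-arrow bundle of $\Delta$ is a loop. By Lemma \ref{cov} and (\ref{lf}), we may isolate a vertex and turn any of its bundles into a $2$-fork. A bundle with at least three arrows may also be turned into a $3$-fork.

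\emph{Case 1: a vertex with several bundles is not a cross.} If it has at least three bundles, we get $W_2$. If one bundle has at least three arrows, we get $W_1$. Otherwise one bundle is a loop, and we turn the other into a $2$-fork. By Lemma \ref{cov}, unroll the loop into a path of three vertices with a $2$-fork at each. Contracting the path gives $W_2$.

\emph{Case 2: an arrow $e$ from a cross ends at a vertex that has a bundle.} Lemma \ref{cov} and (\ref{lf}) give a copy of $W_0$ with a $2$-fork attached at the end of $e$. This graph is $\geqslant W_1$. Indeed, replace the unknown $X$ of the $3$-fork by $Y$ in two of its minus terms, and add $Y-X\succ0$.

\emph{Case 3: two arrows from crosses end at the same sink.} Whether or not the crosses are the same, Lemma \ref{cov} gives $W_3\leqslant\Delta$.

For the second claim, let $m_{jk}$ be the columns of the Hermitian matrix $M_j$. Then $x_jM_j=\frac12\sum_k[m_{jk}x_je_k^*+(m_{jk}x_je_k^*)^*]$. By (\ref{pol}), the given LMI is a system with Hermitian unknowns of order one and polynomially many terms. Apply Lemma \ref{L2}. The remaining reductions, and the removal of side conditions, are fixed formulas over ${\mathbb Q}(\ii)$.

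For the last claim we need only one pattern that fails (III). Let $u_1,u_2$ be the left translations on $\ell^2({\mathbb F}_2)$ by the generators $g_1,g_2$ of the free group, and consider
$$
\begin{bmatrix}X_j&u_j\\ u_j^*&Y_j\end{bmatrix}\succ0\quad(j=1,2),\qquad X_1+X_2+Y_1+Y_2\prec4I .
$$
For diagonal unknowns, the $j$th block inequality splits into matrices of order two, one for each edge $\{g,g_jg\}$ of the Cayley tree. Give the end nearer the identity the diagonal entry $1/2$, and the other end $9/4$. These matrices are positive definite, and the entries at each vertex sum to at most $15/4$. So there is an operator solution.

On polynomials in the $u_j$ and $u_j^*$, the state $\omega(x)=\langle x\delta_1,\delta_1\rangle$ is a trace. The block inequalities give $X_j+u_jY_ju_j^*\succ2I$. A polynomial solution would thus have $\omega(X_1+X_2+Y_1+Y_2)>4$, which is impossible. \epf

\section{Nonexistence of inertia criteria and spectral criteria}

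Fix a criterion, and let $K_0$ be the field generated by $\ii$, the scalars in its formula, and their conjugates. Let $K_0\subseteq K\subseteq\C$, with the field $K$ closed under conjugation. Consider a matrix instance of size $n\geqslant2$ whose entries are polynomials over $K$ of degree at most one in a real parameter $\tau$. A \emph{threshold} is a boundary point $\alpha$, algebraic over $K$, of the set of $\tau$ for which the instance is solvable. Its \emph{degree} is $d=[K(\alpha):K]$.

\begin{lemma}\label{up}
For an inertia criterion, $d=O(n)$. For a spectral criterion, $d\leqslant2^{O(n\log n)}$. The implied constants depend only on the criterion.
\end{lemma}

\pf We show that for larger $d$ all numbers used by the criterion are constant near $\alpha$, which is impossible at a threshold. Recall that a continuous Hermitian matrix of constant rank has locally constant inertia.

Consider an inertia criterion. If $F$ and $G$ consist of maximal independent sets of columns and of rows of $M\neq0$, then $M^\dag=G^*(F^*MG^*)^{-1}F^*$. Evaluate the formula over $K(\tau)$ in this way. By Lemma \ref{hei}(a), its members and their Hermitian parts have McMillan degree $O(n)$. If $d$ exceeds these degrees, $\alpha$ is not a zero or a pole of any nonzero minor. So the evaluation is valid near $\alpha$, and all ranks are constant there.

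For a spectral criterion we work with germs of meromorphic functions of the real variable $\tau$ at $\alpha$. Let $L$ be a field of such germs, finite over $K(\tau)$. The order of vanishing at $\alpha$ defines a place of $L$ whose residue field contains $K(\alpha)$. Therefore
\begin{equation}\label{pl}
\mbox{a nonzero $f\in L$ with $[L:K(\tau)]\,h(f)<d$ has no zero or pole at $\alpha$.}
\end{equation}
Suppose that $d>2^{cn\log n}$ with $c$ large. We prove, by induction along the formula, that the entries of each member are analytic at $\alpha$, have height $n^{O(1)}$, and lie in a field $L$ that is closed under conjugation and has $[L:K(\tau)]\leqslant2^{O(n\log n)}$.

For the operations in (I) this follows from Lemma \ref{hei}(b), (\ref{pl}) and the expression for $M^\dag$, even for matrices of size $n^{O(1)}$. By (\ref{pl}), the ranks of such matrices are constant near $\alpha$.

Given a pencil formed from members, take a nonzero minor $p\in L[z]$ of the largest order. It has degree $N=O(n)$, and its roots have height $n^{O(1)}$. Apply (\ref{pl}) to its leading coefficient, and to the coefficients and the discriminant of its monic square-free part. It follows that the roots are analytic at $\alpha$, and that $p$ stays a nonzero minor of the largest order for $\tau$ near $\alpha$. Adjoin the roots and their conjugates to $L$. This multiplies the degree by at most $(N!)^2$.

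By (\ref{pl}), the sign of $1-|z|^2$ is constant near $\alpha$ for each root $z$. Lemma \ref{kro} then gives the projector onto the stable subspace by operations of type (I), nested to bounded depth, on polynomially many matrices of polynomial size. This completes the induction.

Finally, the inertia of a Hermitian pencil is constant on each real interval free of roots of $p$. So its minima on $[0,1]$ are attained among $0$, $1$, the real parts of the roots, and the means of two of these numbers. By (\ref{pl}), the order of these points and the rank at each are constant near $\alpha$. Hence so are the minima. \epf

\begin{theorem}\label{noI}
The pattern $L_1$, that is, $AXA^*-BXB^*\succ C$, has no inertia criterion.
\end{theorem}

\pf Let $p$ be an odd prime, and let $J$ be the cyclic permutation matrix of order $p$. Take a real symmetric $H$ near $\diag(0,5,\dots,5)$ whose entries on and above the diagonal are algebraically independent over $K_0$, and put $K=K_0(H)$. For $u=(x,y,w)\in(\C^p)^3$, with the side condition $x_1=w_1$, let
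$$
A^*u=(y,Jw),\qquad B^*u=(x,w),\qquad u^*Cu=\tau\|x\|^2-x^*Hx-2\,{\rm Re}\,x^*y .
$$
Apply Theorem \ref{two}(b) on this subspace. The kernel is given by $y=zx$ and $Jw=zw$. In it $x$ determines $u$, and $u^*Cu=x^*[(\tau-2\,{\rm Re}\,z)I-H]x$. If $z^p=1$, then $x$ is arbitrary. Otherwise $x_1=0$, and the resulting condition is weaker by the choice of $H$. So the threshold is
$$
\alpha=\lambda_{\min}(H)+\beta,\qquad\beta=-2\cos(\pi/p).
$$

The generic symmetric determinant is irreducible. Hence the polynomials $\det[(\tau-\beta')I-H]$, with $\beta'$ conjugate to $\beta$ over $K$, are irreducible over $K_0^{\rm alg}(H)$. They are distinct, and all divide the minimal polynomial of $\alpha$ over $K$. The algebraic numbers in $K$ form a number field that does not depend on $p$, and $\beta$ has degree $(p-1)/2$ over ${\mathbb Q}$. Thus $d\geqslant cp^2$ with $c>0$, while the size is $3p$. This contradicts Lemma \ref{up}. \epf

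\begin{theorem}\label{noII}
The pattern $AXA^*-B_1XB_1^*-B_2XB_2^*\succ C$ has no spectral criterion.
\end{theorem}

\pf It suffices to treat the pattern of the system
\begin{equation}\label{Om}
\diag(X,-X,-X)\succ C,\qquad x^*Xx<\tau,
\end{equation}
with $X$ of order $n$. To see this, replace $X$ by $Y$ in the third block and in $x^*Xx$, and add $Y-X\succ0$. Lemma \ref{cov} then applies. Send the minus terms of $X$ in the block inequality and in $Y-X\succ0$ to $B_1$ and $B_2$. Send those of $Y$ in the block inequality and in $x^*Yx<\tau$ to $B_2$ and $B_1$.

\emph{Step 1: the threshold.} Take a Hermitian $C=\left[\begin{smallmatrix}C_0&C_1\\ C_1^*&-C_2\end{smallmatrix}\right]$ near $\diag(0,-I_{2n})$, with entries algebraically independent over $K_0$, and put $K=K_0(C)$. The block inequality says that
$$
C_2\succ\diag(X,X),\qquad X\succ R(X):=C_0+C_1[C_2-\diag(X,X)]^{-1}C_1^* .
$$
The map $R$ is increasing. It is a strict contraction of the ball $\|X\|\leqslant1/2$ into its interior, with a fixed point $X_0$. Every solution satisfies $X\succcurlyeq C_0$, hence $X\succcurlyeq R^k(C_0)\to X_0$. Also $X_0+\varepsilon I$ is a solution for small $\varepsilon>0$. So (\ref{Om}) is solvable exactly when $\tau>\alpha:=x^*X_0x$.

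\emph{Step 2: its degree.} Let ${\cal V}$ be the variety of all complex pairs $(C,X)$ such that $\diag(X,-X,-X)-C$ has rank at most $2n$. It is the product of $\C^{n\times n}$ and a determinantal variety, so it is irreducible of dimension $9n^2$. Our pair $(C,X_0)$ lies on ${\cal V}$, and by the choice of $C$ it is a generic point over $K_0$. Hence $[K(X_0):K]$ is the number $N(n)$ of points of ${\cal V}$ over a general $C$.

The $N(n)$ conjugates of $X_0$ are distinct matrices. So there is an $x\in{\mathbb Q}(\ii)^n$ at which their sesquilinear forms take distinct values. For this $x$ we have $d=N(n)$.

\emph{Step 3: a formula for $N(n)$.} Let $E$ be the tautological bundle on the Grassmannian of $n$-planes in $\C^{2n}$. The linear maps $(\C^{2n})^3\to\C^{3n}$ generate the bundle ${\rm Hom}(E^{\oplus3},\C^{3n})$. For a general such map, the locus of rank at most $2n$ is therefore finite and reduced, and consists of graphs of matrices $X$. After a change of basis in $\C^{3n}$, the map on the graph of $X$ is $\diag(X,-X,-X)-C$ with $C$ general.

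By the Thom--Porteous formula \cite[Chapter 14]{Fu}, $N(n)=\int s_\square(\eta,\eta,\eta)$. Here $\eta$ is the list of Chern roots of $E^*$, and $s_\square$ is the Schur function of the $n\times n$ square. Write $c^\nu_{\lambda\mu}$ for the Littlewood--Richardson coefficients, and $\nu^\vee$ for the complement of $\nu$ in the square. Then $s_\square(\eta,\eta,\eta)=\sum c^\nu_{\lambda\mu}s_\lambda(\eta)s_\mu(\eta)s_{\nu^\vee}(\eta)$, and each product of three Schur functions integrates to $c^\nu_{\lambda\mu}$. Thus
$$
N(n)=\sum_{\lambda,\mu,\nu\subseteq\square}(c_{\lambda\mu}^\nu)^2 .
$$

\emph{Step 4: a lower bound.} We use a counting argument of the kind in \cite{PPY}. Let $k=\lfloor n^2/36\rfloor$, and let $f^\lambda$ count the standard tableaux of shape $\lambda$. Let $\lambda,\mu$ be partitions of $k$ with at most $n/2$ rows and columns. Every $\nu$ with $c^\nu_{\lambda\mu}\neq0$ lies in the square. From $\sum_\nu c^\nu_{\lambda\mu}f^\nu=\binom{2k}kf^\lambda f^\mu$, $\sum_{|\nu|=2k}(f^\nu)^2=(2k)!$ and the Cauchy--Schwarz inequality,
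$$
\sum_\nu(c^\nu_{\lambda\mu})^2\geqslant\binom{2k}k\frac{(f^\lambda)^2}{k!}\,\frac{(f^\mu)^2}{k!}.
$$
Summing over $\lambda$ and $\mu$ gives $N(n)\geqslant\rho^2\binom{2k}k$. By the Robinson--Schensted correspondence, $\rho$ is the probability that a random permutation of $k$ letters has no monotone subsequence of length $l=\lfloor n/2\rfloor+1$. Now
$$
1-\rho\leqslant2k^l/(l!)^2\leqslant2(e^2/9)^l\to0 .
$$
Hence $d\geqslant2^{n^2/20}$ for large $n$, while the size is $3n$. This contradicts Lemma \ref{up}. \epf

\noindent{\bf Proof of Theorem \ref{main}.} \ By Theorem \ref{red} we may replace $\Gamma$ by $\Delta$. The conditions in (a)--(c) are sufficient by Theorems \ref{finite}, \ref{tame} and \ref{poly}. If $\Delta$ is not ordered, Theorem \ref{uni} gives (d) and excludes (III). Together with Theorems \ref{noI} and \ref{noII}, it also excludes (I) and (II).

Now let $\Delta$ be ordered. If it has a cross, then $L_1\leqslant W_0\leqslant\Delta$. If it has a directed cycle, delete all other arrows and contract the cycle, which gives $L_1\leqslant\Delta$. In both cases Theorem \ref{noI} excludes (I).

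If two cycles share a vertex, then $\Delta$ contains a cycle together with a directed path, possibly closed, that leaves the cycle and meets it again only at its end. All vertices involved have just one bundle. Delete all other arrows. One bundle now has two arrows, and the others have one. Contracting the latter gives the pattern of Theorem \ref{noII}, which excludes (II). \epf

\section{Concluding remarks}

The proof of Theorem \ref{tame} uses only substitution, the KYP inequality with its extremal solution, and Theorem \ref{two}(a). By Theorem \ref{main}(b), these tools already decide every pattern that has a spectral criterion. In particular, the projection lemma extends to two unknowns with a one-parameter test, and has no extension of type (I) or (II) to three.

The necessity in Theorem \ref{main}(a) and (b) also holds for non-strict systems. In all our reductions the new constants are affine in the old ones, and the other data do not depend on them. So the examples of Section 6 become lines in the space of constants of $\Gamma$. The strictly solvable constants form an open convex set, whose closure contains the non-strictly solvable ones. Each of our lines meets this open set, so it has the same threshold in both senses, and Lemma \ref{up} does not use strictness.

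We have not proved sufficiency for non-strict systems, where extra conditions appear already for one unknown \cite{T1,Me}. We have also not classified systems whose coefficients are repeated or prescribed, or formulas with further operations such as Kronecker products. Finally, we do not know whether the ordered systems with intersecting cycles are as hard as general semidefinite feasibility.

\end{document}
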